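# NO CHOICE OF WEIGHTS REMOVES THE EXPONENTIAL: PENALIZED OPTIMISM AGAINST A LINEAR QUANTAL FOLLOWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader can learn a Markov Stackelberg game by maximizing a single objective: predicted value minus weighted estimation losses. Against a myopic follower with $B$ actions and rationality $\eta$, the known regret bound for this rule multiplies $\sqrt T$ by $B^8e^{8\eta}$. Confidence-set methods have no exponential in their leading term. We show that an exponential gap is inherent in the rule, and we determine its size.

Let $K_\eta=\min\{Be^{\eta},e^{2\eta}\}$. For $\eta\ge4$ we construct one-step games, with known leader reward and linear follower rewards in dimension $O(\eta^2)$, on which the rule has expected regret $\Omega(\min\{T,\sqrt{K_\eta T/\eta}\})$ under every choice of weights, adaptive or not. An exponential factor persists in games with polynomially many actions. On both constructions, another learner needs no exponential term.

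For linear follower rewards and a complete leader class with bounded decoupling coefficient, we prove an upper bound for every horizon. It matches the lower bound up to polynomial factors in $\eta$, the dimension and $\log T$. Both bounds extend to the $p$-th power of the excess log-loss as the penalty, with rate $\sqrt T+K_\eta^{p/(p+1)}T^{1/(p+1)}$. Hence every $p>1$ removes the exponential from the leading term.

## 1 INTRODUCTION

In a Markov Stackelberg game (MSG), a leader commits to a policy and a follower answers with a logit response. The leader sees the follower's actions but not its rewards. Chen et al. (2023) learn such games by optimism over confidence sets.

The paper we build on, called *the source* below, replaces the confidence sets by penalties. It selects the hypothesis that maximizes predicted value minus a weighted log-loss and a weighted Bellman loss. With both weights equal to $T^{-1/2}$, its Theorem 1 bounds the regret by
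$$\big(H(\beta_1+\beta_2)+4C_\eta^2d_1+16(C_0+C_1)^2d_2\big)\sqrt T+O(H\log(H/\delta)).$$
Here $d_1,d_2$ are decoupling coefficients, and $C_1^2\ge\eta^4B^8e^{8\eta}$. This raises a question:

*Can a sharper analysis, or better weights, remove the exponential from the coefficient of $\sqrt T$?*

A weight acts as a Lagrange multiplier, so one might expect data-dependent weights to imitate a confidence set. We show that they cannot. Our contributions are as follows.

- **A lower bound for all weights (Theorem 1).** In one-step games with known leader reward and a convex linear follower class, the coefficient of $\sqrt T$ is exponential in $\eta$. This holds for every tie-breaking rule, and even if the weights are chosen with knowledge of the true game. A different learner has only polynomial constants on the same classes (Proposition 1).
- **A matching upper bound (Theorem 2).** For linear follower rewards, with completeness and decoupling on the leader's side, $B^8e^{8\eta}$ improves to $K_\eta$ under the source's weights and to $\sqrt{K_\eta}$ under tuned weights.
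- **A repair.** Raising the excess log-loss to a power $p>1$ keeps a single objective and moves $K_\eta$ to a lower-order term. Both theorems cover every $p\ge1$.

The table gives the worst-case regret over one-step games with known leader reward, $\eta\ge4$, and linear follower rewards in dimension $d\ge C\eta^2$. Entries are capped at $T$ and omit factors polynomial in $d$, $\eta$ and $\log T$.

| Rule | Source (upper bound) | This paper (upper and lower bound) |
|---|---|---|
| $p=1$, weights $T^{-1/2}$ | $B^8e^{8\eta}\sqrt T$ | $K_\eta\sqrt T$ |
| $p=1$, best weights | not treated | $\sqrt{K_\eta T}$ |
| $p>1$, best weights | not treated | $\sqrt T+K_\eta^{p/(p+1)}T^{1/(p+1)}$ |

### 1.1 RELATED WORK

**Quantal Stackelberg games.** Chen et al. (2023) introduced this learning problem and split the response error into first- and second-order terms. Zhang (2026) obtains the optimal leading term $\tilde O(dH^{3/2}\sqrt T)$ in linear games. The additive cost there is polynomial in $\eta$ and the size of the game when the state space is finite and $B$ is fixed. That work also proves lower bounds on the initial cost of search. Those bounds apply to all learners, so they cannot place an exponential in front of $\sqrt T$ for large $T$.

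**Single-objective exploration.** Adding the optimal value to a log-likelihood goes back to Kumar & Becker (1982). It was developed for bandits by Liu et al. (2020) and Hung et al. (2021), for general function approximation by Liu et al. (2023), and for preference learning by Cen et al. (2024). Liu et al. (2020) show that the appropriate bias depends on the smallest gap. The generalized linear bound of Hung et al. (2021) has inverse curvature in its leading term. Li & Yan (2025) prove long periods of linear regret for optimistic preference learning, caused by the choice of comparisons. We know of no earlier exponential lower bound on the leading coefficient that holds for all weights.

**Logistic bandits and penalties.** Confidence sets remove inverse curvature from the leading term in logistic bandits (Faury et al., 2020; Abeille et al., 2021). Bakhtiari et al. (2026) show that analyses based on the global eluder dimension cannot do so. Foster et al. (2023) show that the penalized and constrained decision-estimation coefficients are not equivalent, because strong duality fails. This is the closest conceptual precedent. These two results concern complexity measures, whereas we bound the regret that the algorithm incurs.

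Our constructions borrow two ideas. One is to hide many arms in the flat tail of the sigmoid (Dong et al., 2019). The other is to force spread-out commitments through extra follower actions, in the spirit of Peng et al. (2019).

## 2 PRELIMINARIES

**Markov Stackelberg games.** A game has a state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$ with $B=|\mathcal B|$, a horizon $H$, and a fixed initial state $s_1$. Its transitions are $P_h$, and the leader's and follower's rewards are $u_h,r_h\in[0,1]$. The leader commits to $\pi_h:\mathcal S\to\Delta(\mathcal A)$. Under a reward model $r^\theta$, the follower independently draws
$$b\sim\nu_h^{\pi,\theta}(\cdot|s)\propto\exp\big(\eta\, r_h^{\pi,\theta}(s,\cdot)\big),\qquad r_h^{\pi,\theta}(s,b)=\sum_a\pi_h(a|s)\,r_h^\theta(s,a,b).$$
The leader observes states, actions and its own rewards. We write $\mathbb E^\pi$ for expectation in the true game and $J(\pi)=\mathbb E^\pi\sum_hu_h$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\max_\pi J(\pi)-J(\pi^t))$. Throughout, $\sigma(x)=1/(1+e^{-x})$, and $c,C>0$ are absolute constants.

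**Assumption 1 (Linear follower).** We have $r_h^\theta=\langle\phi_h,\theta\rangle\in[0,1]$ for all $\theta$ in a known compact set $\Theta\subseteq[-1,1]^d$. The features are known, $\|\phi_h(s,a,b)\|_2\le2$, and the true parameter $\theta^*$ lies in $\Theta$.

The leader has a class $\mathcal U=\prod_h\mathcal U_h$ of functions $\mathcal S\times\mathcal A\times\mathcal B\to[0,H]$. For $f=(U,\theta)\in\mathcal U\times\Theta$, put $W^f_{H+1}=0$ and
$$W_h^f(s)=\max_{\pi_h(\cdot|s)}\sum_{a,b}\pi_h(a|s)\,\nu_h^{\pi,\theta}(b|s)\,U_h(s,a,b),\qquad \mathcal E_h^f=U_h-u_h-P_hW_{h+1}^f .$$
A policy attaining these maxima is *greedy* for $f$.

**Assumption 2 (Completeness and decoupling).** For all $f$ and $h$, we have $u_h+P_hW^f_{h+1}\in\mathcal U_h$. For every $\mu\in(0,1]$ and every sequence $f^1,\dots,f^T$ with greedy policies $\pi^t$,
$$\sum_{t,h}\mathbb E^{\pi^t}\big[\mathcal E_h^{f^t}\big]\le\mu\sum_{t,h}\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^{f^t})^2\big]+\frac{d_1}{\mu}.$$

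By backward induction, there is an $f^*=(U^*,\theta^*)$ with $\mathcal E_h^{f^*}=0$ and $W_1^{f^*}(s_1)=\max_\pi J(\pi)$.

**Penalized optimism.** Let $x_h^i=(s_h^i,a_h^i,b_h^i)$ and $y_h^i(f)=u_h(x_h^i)+W^f_{h+1}(s^i_{h+1})$. The losses before episode $t$ are
$$L_1^t(\theta)=-\sum_{i<t}\sum_h\log\nu_h^{\pi^i,\theta}(b_h^i|s_h^i),\qquad D^t(\theta)=L_1^t(\theta)-\min_\Theta L_1^t,$$
$$L_{h,2}^t(f)=\sum_{i<t}\big(U_h(x_h^i)-y_h^i(f)\big)^2-\inf_{g\in\mathcal U_h}\sum_{i<t}\big(g(x_h^i)-y_h^i(f)\big)^2 .$$
Given $p\ge1$ and finite weights $\lambda_t,\lambda_t'\ge0$, the leader plays a greedy policy $\pi^t$ of
$$f^t\in\arg\max_{f=(U,\theta)}\Big\{W_1^f(s_1)-\lambda_tD^t(\theta)^p-\lambda_t'\sum_hL_{h,2}^t(f)\Big\}.\tag{2.1}$$
We assume that the maximum is attained, as it is in our constructions.

For $p=1$, subtracting $\min_\Theta L_1^t$ has no effect. Then (2.1) is the source's Algorithm 1, in the form given at the start of its Appendix B. A *weight rule* chooses $(\lambda_t,\lambda_t')$ from the history, the class, $T$ and private randomness.

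## 3 MAIN RESULTS

### 3.1 LOWER BOUND

**Theorem 1.** *Let $\eta\ge4$. In each case below there is a class of games with $H=1$, one state and known leader reward ($\mathcal U=\{u\}$), which satisfies Assumption 1 with $\Theta$ a box.*

*(a) For any $B\ge2$, the class has $d=O(\eta^2)$ and $|\mathcal A|=e^{O(\eta\log\eta)}$. Put $\bar K=K_\eta/\eta$.*

*(b) For any $\gamma\in(0,\frac12]$ with $\gamma\eta\ge\log\lceil\eta\rceil+4$, the class has $B=\lceil\eta\rceil+2$ and $d=|\mathcal A|=\eta^{O(1/\gamma)}$. Put $\bar K=e^{(1-\gamma)\eta}/\eta$.*

*For every $p\ge1$, $T\ge1$, weight rule and tie-breaking rule, (2.1) satisfies*
$$\sup_{\theta^*\in\Theta}\mathbb E\,\mathrm{Reg}(T)\ge c\min\Big\{T,\ \sqrt T+\bar K^{\frac p{p+1}}T^{\frac1{p+1}}\Big\}.\tag{3.1}$$
*For $p=1$ and $T\ge4$, a single $\theta^*$, depending on $T$, gives this bound for all rules. For $p=1$ and $\lambda_t=T^{-1/2}$, the supremum is at least $c\min\{T,\bar K\sqrt T\}$.*

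These classes do not depend on $T$, and they satisfy Assumption 2 with $d_1=0$. Since one $\theta^*$ works for all rules when $p=1$, telling the weight rule the true game does not help. For $B=2$, case (a) is a logistic bandit and (2.1) with $p=1$ is reward-biased maximum likelihood, so the bound applies to that method too.

**Proof idea.** Take $p=1$. Suppose that a good action with advantage $1/m$ has had an unlucky start. Plot each model's gain in value against its excess loss.

- The maximum likelihood model is at $(0,0)$.
- A model that recommends retrying the good action is near $(1,1/m)$.
- A false model that promises a large reward from a *decoy* action is near $(y,1)$, where $y$ is the evidence against it.

A linear penalty selects only points on the upper concave envelope. So no weight selects the middle point until $y\gtrsim m$ for every false model, which takes about $\bar Km$ rounds. Never retrying costs $T/m$. These two costs balance at $\sqrt{\bar KT}$.

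### 3.2 UPPER BOUND

Let $N_2$ bound, for each $h$, the size of a sup-norm $1/T$-net of the pairs $\{(g,W^f_{h+1}):g\in\mathcal U_h,\ f\in\mathcal U\times\Theta\}$, with centers in that set. For $\delta\in(0,1)$, define
$$\beta_1=H\big(2d\log(3(1+\eta)T)+2\log(H/\delta)+3\big),\qquad\beta_2=CH^2\log(eHN_2/\delta),$$
$$\Upsilon=24(1+\eta)^2Hd\,\beta_1\log(1+16\eta^2HT).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $K\ge1$ satisfy $\nu_h^{\pi,\theta}\le K\nu_h^{\pi,\theta^*}$ for all $h$, $\pi$ and $\theta\in\Theta$; the value $K=K_\eta$ always does. Run (2.1) with $p\ge1$, $\lambda_t=H\varepsilon\beta_1^{-p}$ for some $\varepsilon>0$, and $\lambda'_t=\lambda'\in(0,1]$. With probability at least $1-2\delta$,*
$$\mathrm{Reg}(T)\le2H\varepsilon T+H\Upsilon\big(\varepsilon^{-1}+K\varepsilon^{-1/p}\big)+\lambda'H\beta_2T+\frac{4d_1}{\lambda'}.\tag{3.2}$$
*In particular, $\lambda'=T^{-1/2}$ and $\varepsilon=\max\{(\Upsilon/T)^{1/2},(\Upsilon K/T)^{p/(p+1)}\}$ give*
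$$\mathrm{Reg}(T)\le4H\max\Big\{\sqrt{\Upsilon T},\ (\Upsilon K)^{\frac p{p+1}}T^{\frac1{p+1}}\Big\}+(H\beta_2+4d_1)\sqrt T .$$

The source's weights correspond to $p=1$ and $\varepsilon=\beta_1/(H\sqrt T)$. For them, (3.2) is at most
$$\big(2\beta_1+2KH^2\Upsilon/\beta_1+H\beta_2+4d_1\big)\sqrt T.$$
Taking $\delta=1/(2T)$ and combining with Theorem 1(a) proves the table in Section 1. For $p=2$, the term containing $K$ is of order $K^{2/3}T^{1/3}$. For $p=\log T\ge1$, it is additive up to logarithms.

The next result shows that the exponential in Theorem 1 is due to the algorithm.

**Proposition 1.** *On either class of Theorem 1, there is a learner that, for every $\theta^*\in\Theta$, has regret $\tilde O(\eta d\sqrt T+\eta^4d)$ with probability at least $1-3\delta$.*

## 4 CONCLUSION

For linear followers, the exponential factor in the source's Theorem 1 can be reduced to $K_\eta$, and by retuning to $\sqrt{K_\eta}$. Up to polynomial factors, no weights reduce it further. A superlinear penalty removes it from the leading term.

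The lower bound concerns the rule (2.1) with a known leader reward. It does not cover posterior sampling or added forced exploration. The upper bound does not improve the polynomial factors of confidence-set methods. We have not addressed the source's separate theorem on preference learning.

## REFERENCES

The source. Manuscript on Markov Stackelberg games with an application to preference learning. We use only its Appendices A–D.

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.

S. Cen et al. Value-incentivized preference optimization: A unified approach to online and offline RLHF. Preprint, 2024.

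S. Chen, M. Wang, Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.

L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215, 2023.

Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. AAAI, 2021.

C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension. NeurIPS, 2021.

P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. IEEE Transactions on Automatic Control, 1982.

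G. Li, Y. Yan. Towards efficient online exploration for reinforcement learning with human feedback. Preprint, 2025.

X. Liu et al. Exploration through reward biasing. ICML, 2020.

Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.

B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI, 2019.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

## A TECHNICAL LEMMAS

**Lemma 1** (Lemma 2 of the source). *Let $X_i$ be bounded and adapted to $\mathcal F_i$. With probability at least $1-\delta$, for all $t\le T$,*
$$\sum_{i\le t}X_i\le\sum_{i\le t}\log\mathbb E[e^{X_i}|\mathcal F_{i-1}]+\log(1/\delta).$$

**Lemma 2.** *Let $r,r^*:\mathcal B\to[0,1]$, $\nu\propto e^{\eta r}$, $\nu^*\propto e^{\eta r^*}$ and $V=\eta^2\mathrm{Var}_{\nu^*}(r-r^*)$. Then $\nu\le K_\eta\nu^*$. If $\nu\le K\nu^*$, then*
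$$\mathrm{TV}(\nu,\nu^*)\le\sqrt V+KV,\qquad1-\sum_b\sqrt{\nu(b)\nu^*(b)}\ge\frac V{8(1+\eta)^2}.$$

*Proof.* These inequalities sharpen Lemmas 10 and 5 of the source, which come from Chen et al. (2023).

Let $z=\eta(r-r^*)-\eta\,\mathbb E_{\nu^*}(r-r^*)$ and $x=\log(\nu/\nu^*)=z-\log\mathbb E_{\nu^*}e^z$. The range of $z$ has length at most $2\eta$, so $|x|\le2\eta$. Also $\nu^*\ge e^{-\eta}/B$. These two facts give $\nu\le K_\eta\nu^*$.

By Jensen's inequality, $x\le z$. Where $z\le1$, we therefore have $(\nu-\nu^*)_+\le(e-1)\nu^*z_+$. Where $z>1$, we have $(\nu-\nu^*)_+\le K\nu^*z^2$. Summing over $b$ and using $\mathbb E_{\nu^*}z_+\le\sqrt V/2$ proves the first inequality.

For the second, $|1-e^{x/2}|\ge|x|/(2+|x|)$ gives
$$1-\sum_b\sqrt{\nu\nu^*}=\tfrac12\mathbb E_{\nu^*}(1-e^{x/2})^2\ge\frac{\mathbb E_{\nu^*}x^2}{8(1+\eta)^2}\ge\frac{V}{8(1+\eta)^2}.\qquad\square$$

Let $\phi_h^\pi(s,b)=\sum_a\pi_h(a|s)\phi_h(s,a,b)$ and
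$$\Sigma^i=\eta^2\sum_h\mathbb E^{\pi^i}\big[\mathrm{Cov}\big(\phi_h^{\pi^i}(s_h,b_h)\,\big|\,s_h\big)\big].$$
Thus $\|\theta-\theta^*\|^2_{\Sigma^i}$ is the expected sum over $h$ of the variance $V$ in Lemma 2. Moreover, $\mathrm{tr}\,\Sigma^i\le4\eta^2H$.

**Lemma 3.** *Under Assumption 1, with probability at least $1-\delta$, for all $t\le T$ and $\theta\in\Theta$,*
$$L_1^t(\theta)-L_1^t(\theta^*)\ge\frac1{4(1+\eta)^2}\sum_{i<t}\|\theta-\theta^*\|_{\Sigma^i}^2-\beta_1 .$$
*In particular, $D^t(\theta^*)\le\beta_1$.*

*Proof.* We argue as in Lemma 7 of the source. The functions $r^\theta$ lie in the sup-norm unit ball of a space of dimension at most $d$. For $\epsilon_0=1/((1+\eta)T)$, they therefore have an $\epsilon_0$-net of size at most $(3/\epsilon_0)^d$, with centers in the class.

For each $h$ and each net point, apply Lemma 1 to
$$X_i=\tfrac12\log\frac{\nu_h^{\pi^i,\theta}(b_h^i|s_h^i)}{\nu_h^{\pi^i,\theta^*}(b_h^i|s_h^i)}.$$
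Lemma 2 gives $\log\mathbb E[e^{X_i}|\mathcal F_{i-1}]\le-\mathbb E^{\pi^i}[V]/(8(1+\eta)^2)$. A union bound yields the step-$h$ part of the claim on the net, with error $2d\log(3/\epsilon_0)+2\log(H/\delta)$.

Moving to the nearest net point changes each log-probability by at most $2\eta\epsilon_0$ and each $V$ by at most $2\eta^2\epsilon_0$. This adds at most $3$ to the error. Summing over $h$ completes the proof. □

**Lemma 4.** *Under Assumption 2, with probability at least $1-\delta$, for all $t\le T$, $h$ and $f$,*
$$L_{h,2}^t(f^*)-L_{h,2}^t(f)\le\beta_2-\frac14\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^f)^2\big].$$

*Proof.* This is the standard argument of Jin et al. (2021) and Liu et al. (2023), also used for Lemma 8 of the source. Fix $g\in\mathcal U_h$ and $f$. Let $\bar g=u_h+P_hW^f_{h+1}$, $\Delta_i=(g-\bar g)(x_h^i)$ and $\zeta_i=y_h^i(f)-\bar g(x_h^i)$. Define
$$Z_i(g,f)=\big(g(x_h^i)-y_h^i(f)\big)^2-\zeta_i^2=\Delta_i^2-2\Delta_i\zeta_i .$$
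Given $x_h^i$, the variable $\zeta_i$ is centered and lies in an interval of length $H$. Hence
$$\mathbb E[e^{-Z_i/H^2}|\mathcal F_{i-1}]\overset{(a)}\le\mathbb E[e^{-\Delta_i^2/(2H^2)}|\mathcal F_{i-1}]\overset{(b)}\le1-\frac{\mathbb E^{\pi^i}[(g-\bar g)^2]}{4H^2},$$
where (a) is Hoeffding's lemma and (b) uses $|\Delta_i|\le H$.

Apply Lemma 1 with a union bound over $h$ and the net defining $N_2$. Rounding to the net changes each summand by $O(H/T)$. So for all $g,f,t,h$,
$$\sum_{i<t}Z_i(g,f)\ge\frac14\sum_{i<t}\mathbb E^{\pi^i}[(g-\bar g)^2]-\frac{\beta_2}2 .$$
Completeness gives $L_{h,2}^t(f)\ge\sum_{i<t}Z_i(U_h,f)$. Also $L_{h,2}^t(f^*)=\sup_g\big(-\sum_{i<t}Z_i(g,f^*)\big)\le\beta_2/2$. Subtracting proves the claim. □

**Lemma 5.** *Let $m\ge1$ be an integer. Let $S_j$ be a walk from $0$ with independent $\pm1$ steps, each equal to $+1$ with probability $\sigma(1/m)$. Its hitting time $\tau$ of $-m$ satisfies $\mathbb P(\tau\le2m^2)\ge1/51$.*

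*Proof.* Put $N=2m^2$. The symmetric walk has $\mathbb ES_N^2=N$ and $\mathbb ES_N^4\le3N^2$. For that walk, the Paley–Zygmund inequality gives
$$\mathbb P(\tau\le N)\ge\tfrac12\mathbb P(S_N^2\ge N/2)\ge\tfrac1{24}.$$
On $\{\tau\le N\}$, the likelihood ratio of the biased walk to the symmetric walk at time $\tau$ is $e^{-1/2}\cosh(\frac1{2m})^{-\tau}\ge e^{-3/4}$. Finally, $e^{-3/4}/24>1/51$. □

## B PROOF OF THEOREM 1

We first isolate four properties and derive the theorem from them. Appendix C constructs the two classes.

Let $H=1$, with one state and a known reward $u\in\{0,1\}$. Call reward $1$ a *success*. The leader's actions are a safe action $a_0$, a test action $a_1$, and a set $\mathcal D$ of decoys. The parameter is
$$\theta=(\xi,\omega)\in[-1,1]\times[0,1]^{n\times q},$$
together with a constant coordinate $1$ that we suppress. Thus $d=nq+2$. For $k\in[q]^n$, the *witness* $\omega^k$ is given by $\omega^k_{i,v}=\mathbb 1\{v=k_i\}$. We write $\mathbb E_k$ for the uniform average over $k$.

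Since $\mathcal U=\{u\}$, the Bellman loss vanishes. The rule maximizes $W(\theta)-\lambda_tD^t(\theta)^p$, where $W(\theta)$ is the optimal value under $\theta$.

**Definition 1.** Such a class is a *decoy class of strength $M\ge4\eta$* if there is a set $\mathcal P\subseteq\Delta(\mathcal D)$ for which the following hold.

- **(D1)** Under $a_0$, under $a_1$, and under each $\pi\in\Delta(\mathcal D)$, success depends only on $b$. Its log-odds are $0$, $\xi$, and a function $z_\omega(\pi)$, respectively. Given success or failure, the law of $b$ does not depend on $\theta$.
- **(D2)** Every witness satisfies $\max_{\pi\in\Delta(\mathcal D)}z_{\omega^k}(\pi)\ge2$.
- **(D3)** For $\pi\in\mathcal P$, we have $-2\eta\le z_0(\pi)\le z_{\omega^k}(\pi)$ for all $k$, and $\mathbb E_k\exp z_{\omega^k}(\pi)\le1/M$.
- **(D4)** For all $p$, weights and tie-breaking, the rule plays only $a_0$, $a_1$, or a policy in $\mathcal P$.

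By (D1) and (D4), the loss separates:
$$D^t(\xi,\omega)=\big(F^t(\xi)-\min F^t\big)+\big(G^t(\omega)-\min G^t\big).\tag{B.1}$$
Here $F^t\ge0$ is the binary log-loss of the rounds that used $a_1$. Likewise, $G^t\ge0$ is that of the *decoy rounds*, which used a policy in $\mathcal P$.

The true parameter will always have $\omega^*=0$. By (D3), a decoy round then succeeds with probability at most $1/M$, so its regret is at least $1/4$.

We generate outcomes from two independent sequences. The $j$-th play of $a_1$ succeeds if the $j$-th step of a $\pm1$ walk is $+1$, which has probability $\sigma(\xi^*)$. The $j$-th decoy round, with policy $\pi$, succeeds if $Y_j\le\sigma(z_0(\pi))$. The $Y_j$ are independent and uniform on $[0,1]$.

**Lemma 6 (Decoys are slow to refute).** *For each $y>0$ there is an event $E_y$, determined by $(Y_j)$, with $\mathbb P(E_y)\ge\frac12$ and the following property. If $\min_kG^t(\omega^k)>y$, then more than $My/(7\eta)$ decoy rounds precede round $t$.*

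*Proof.* Let $N=\lfloor My/(7\eta)\rfloor$. Let $E_y$ be the event that at most $2N/M$ of $Y_1,\dots,Y_N$ are at most $1/M$. Markov's inequality gives $\mathbb P(E_y)\ge\frac12$.

Suppose that $E_y$ holds and at most $N$ decoy rounds have occurred. Under a witness with log-odds $z$, a failure costs $\log(1+e^z)\le e^z$. A success costs $\log(1+e^{-z})\le3\eta$. Averaging over $k$ and using (D3),
$$\min_kG^t(\omega^k)\le\mathbb E_kG^t(\omega^k)\le\frac NM+3\eta\cdot\frac{2N}M\le y.\qquad\square$$

**Lemma 7.** *If the rule plays $a_0$ or $a_1$ in round $t$, then $\lambda_tG^t(\omega^k)^p>1/8$ for every $k$.*

*Proof.* The selected model has objective at most $\sigma(1)$. Let $\hat\xi$ minimize $F^t$. By (D2) and (B.1), the model $(\hat\xi,\omega^k)$ has objective at least $\sigma(2)-\lambda_tG^t(\omega^k)^p$. The claim follows because $\sigma(2)-\sigma(1)>1/8$. □

**Lemma 8 (Retrying forces a small weight).** *Let $m\ge1$ be an integer. Suppose that before round $t$, action $a_1$ has been played $\tau\le2m^2$ times, with $m$ more failures than successes. If the rule plays $a_1$ in round $t$, then $\lambda_t\le4^p/(8m)$.*

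*Proof.* Let $(\xi,\omega)$ be the selected model. Since $a_1$ is optimal for it, $\xi\ge0$ and $W(\xi,\omega)=\sigma(\xi)$. The data give $F^t(x)=\tau\log(2\cosh(x/2))+mx/2$. Using $0\le\log\cosh x\le x^2/2$,
$$D^t(\xi,\omega)\ge F^t(\xi)-F^t(-1/m)\ge-\frac{\tau}{8m^2}+\frac{m\xi+1}2\ge\frac{1+2m\xi}4 .$$
A maximum likelihood model has no penalty and has value at least $1/2$. Comparing the selected model with it gives
$$\lambda_t4^{-p}(1+2m\xi)\le\lambda_tD^t(\xi,\omega)^p\le\sigma(\xi)-\tfrac12\le\frac\xi4 .$$
Hence $\lambda_t\le4^p\xi/(4+8m\xi)\le4^p/(8m)$. □

We now combine these lemmas in four steps.

**Step 1: two costly alternatives.** Fix an integer $m\ge1$ with $4m^2\le T$, and let $\theta^*=(1/m,0)$. Let $\tau$ be the hitting time in Lemma 5, and put $y=m^{1/p}/4$. By independence, the event $\{\tau\le2m^2\}\cap E_y$ has probability at least $1/102$. On this event there are two cases.

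- Action $a_1$ is played at most $\tau\le T/2$ times. Every other round costs at least $\sigma(1/m)-\frac12\ge1/(5m)$. The regret is then at least $T/(10m)$.
- Action $a_1$ is played for the $(\tau+1)$-st time in some round $t$. Lemmas 7 and 8 give $G^t(\omega^k)>y$ for all $k$. By Lemma 6, the regret is at least $My/(28\eta)$.

Therefore, for every weight rule,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac1{102}\min\Big\{\frac T{10m},\ \frac{Mm^{1/p}}{112\,\eta}\Big\}.\tag{B.2}$$

**Step 2: the choice of $m$.** Let $R=(M/\eta)^{p/(p+1)}T^{1/(p+1)}$. Suppose that $T\ge4$ and $R\ge2\sqrt T$. Then $m=\max\{1,\lfloor T/R\rfloor\}$ satisfies $4m^2\le T$.

If $R\le T$, then $T/m\ge R$ and $(M/\eta)m^{1/p}\ge R/2$. If $R>T$, then $m=1$ and $M/\eta>T$. In both cases, (B.2) is at least $c\min\{T,R+\sqrt T\}$.

For $p=1$, the condition $R\ge2\sqrt T$ always holds, because $M\ge4\eta$. The parameter $\theta^*$ used here does not depend on the rule.

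**Step 3: the remaining range.** If $T<4$ or $R<2\sqrt T$, it suffices to prove a bound $c\sqrt T$. Take $\theta^\pm=(\pm T^{-1/2},0)$.

Only plays of $a_1$ distinguish these parameters, and each contributes at most $1/(2T)$ to the KL divergence. By Pinsker's inequality, the two laws of the history are within total variation $1/2$. So in every round,
$$\mathbb P_+(\pi^t\ne a_1)+\mathbb P_-(\pi^t=a_1)\ge\tfrac12.$$
Each of these events costs at least $1/(5\sqrt T)$ in its own game. The two expected regrets therefore sum to at least $\sqrt T/10$.

**Step 4: the source's weights.** Let $p=1$, $\lambda_t=T^{-1/2}$ and $\theta^*=(0,0)$. By Lemma 7, the rule plays only decoy rounds until $\min_kG^t(\omega^k)>\sqrt T/8$. Lemma 6 then gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac18\min\Big\{T,\frac{M\sqrt T}{56\,\eta}\Big\}.$$

Appendix C provides decoy classes with $M/\eta\ge\bar K/82$ in both cases of the theorem. This completes the proof. □

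## C CONSTRUCTION OF THE DECOY CLASSES

We verify (D4) by induction on $t$, so (B.1) may be used in round $t$. Both constructions use the following observation.

**Lemma 9.** *Suppose that the selected model $\theta$ has $D^t(\theta)=0$, and that one of its coordinates lies strictly inside its interval. Then increasing that coordinate by $\epsilon$ cannot increase $W$ by $\Omega(\epsilon)$ as $\epsilon\downarrow0$.*

*Proof.* The loss is smooth and is minimized at $\theta$, so its partial derivative in that coordinate vanishes. The change therefore adds only $O(\epsilon^2)$ to the penalty. A gain of $\Omega(\epsilon)$ in $W$ would contradict the maximality of $\theta$. □

### C.1 THE CLASS IN THEOREM 1(a)

Call $g=\lceil B/(1+e^{\eta-2})\rceil$ of the follower's actions *good*, and let $u(a,b)=\mathbb 1\{b\text{ is good}\}$. Put $\ell=\log((B-g)/g)$ and $\Lambda=\eta+\ell$.

If $g=1$, then $e^\ell=B-1\ge B/2$. Otherwise $g\le2B/(1+e^{\eta-2})$, and so $e^\ell\ge(e^{\eta-2}-1)/2\ge e^{\eta-2}/4$. In both cases,
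$$0\le\ell\le\eta-2,\qquad e^\Lambda\ge K_\eta/30 .$$

Let $n=\lfloor(\Lambda+2)/3\rfloor$, $\rho=(\Lambda+2)/n\in[3,5]$, $q=150n$ and $\mathcal D=[q]^n$. Define the scores
$$z(a_0)=0,\qquad z(a_1)=\xi,\qquad z(j)=-\Lambda+\rho\sum_{i=1}^n\omega_{i,j_i}\quad(j\in\mathcal D).$$
The follower's reward is
$$r^\theta(a,b)=\frac12\pm\frac{z(a)+\ell}{2\eta},$$
with the plus sign for good $b$. Since $z\in[-\Lambda,2]$, the rewards lie in $[0,1]$. They are linear in $(1,\xi,\omega)$, with features of norm at most $2$. Any policy $\pi$ has success log-odds $\sum_a\pi(a)z(a)$, and (D1) holds.

Take $\mathcal P=\Delta(\mathcal D)$. Under $\omega^k$, decoy $k$ has score $2$, which gives (D2). For each decoy $j$,
$$\mathbb E_k\exp z_{\omega^k}(j)=e^{-\Lambda}\Big(1+\frac{e^\rho-1}q\Big)^n\le e^{1-\Lambda}.$$
Jensen's inequality extends this bound to mixtures of decoys. Also $z_\omega\ge z_0=-\Lambda\ge-2\eta$. So (D3) holds with $M=e^{\Lambda-1}$, which is at least $\max\{4\eta,K_\eta/82\}$.

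For (D4), note that optimal policies are supported on actions of maximal score. We show that, in the selected model, these actions all lie in one of the groups $\{a_0\}$, $\{a_1\}$, $\mathcal D$. If $\lambda_t=0$, the maximal score is $2$, which only decoys attain.

Let $\lambda_t>0$, and suppose that two groups tie for the maximum. We first show that $D^t(\theta)=0$.

- If $a_0$ is in the tie, then $W(\theta)=1/2$. Comparison with a maximum likelihood model forces $D^t(\theta)=0$.
- If $a_1$ ties with a decoy, then replacing either $\xi$ or $\omega$ by its loss minimizer does not lower $W$. Both terms of (B.1) must therefore vanish.

Now apply Lemma 9. If $a_1$ is maximal, then $\xi\ge0$ is not interior, so its score is $1$. If a decoy $j$ is maximal, then every $\omega_{i,j_i}$ lies in $\{0,1\}$. Its score is then one of $2,2-\rho,2-2\rho,\dots$ and is nonnegative, so it equals $2$. The three groups can thus be maximal only at the distinct scores $0$, $1$ and $2$. This contradicts the tie. □

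### C.2 THE CLASS IN THEOREM 1(b)

Here mixed commitments take the place of the exponentially many decoys. Extra follower actions make concentrated commitments unattractive under every model. Set
$$n=\lceil\eta\rceil,\qquad\Lambda=(1-\gamma)\eta,\qquad\Lambda'=\Lambda+\log n+4\le\eta,\qquad q=\big\lceil n(e^4n)^{1/\gamma}\big\rceil .$$
Let $\mathcal D=[n]\times[q]$ and $\mathcal B=\{b^\circ,b^\star,b_1,\dots,b_n\}$. The table lists $\eta\,r^\theta(a,b)$.

| | $b^\circ$ | $b^\star$ | $b_j$ |
|---|---|---|---|
| $a_0$ | $\log(n+1)$ | $0$ | $0$ |
| $a_1$ | $\log(n+1)+\xi$ | $0$ | $0$ |
| $(i,v)\in\mathcal D$ | $0$ | $\Lambda'\omega_{i,v}$ | $\Lambda+\gamma\eta\,\mathbb 1\{i=j\}$ |

All entries lie in $[0,\eta]$, and Assumption 1 holds. The leader receives $1$ on $\{a_0,a_1\}\times\{b^\circ\}$ and on $\mathcal D\times\{b^\star\}$, and receives $0$ elsewhere.

For $\pi\in\Delta(\mathcal D)$, write $\pi_i=\sum_v\pi(i,v)$. Then (D1) holds with
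$$z_\omega(\pi)=\Lambda'\langle\pi,\omega\rangle-\log\Big(1+e^\Lambda\sum_ie^{\gamma\eta\pi_i}\Big).$$
Under $\omega^k$, the uniform policy on $\{(i,k_i)\}_{i\le n}$ has log-odds at least $\Lambda'-\log(2ne^{\Lambda+1})>2$. This is (D2).

Let $\mathcal P$ consist of those $\pi\in\Delta(\mathcal D)$ with $z_\omega(\pi)\ge0$ for some $\omega$. Such a policy satisfies $\Lambda+\gamma\eta\pi_i\le\Lambda'$ for every $i$. Hence $e^{\Lambda'\pi_i}\le(e^4n)^{1/\gamma}\le q/n$, and
$$\mathbb E_ke^{\Lambda'\langle\pi,\omega^k\rangle}=\prod_i\Big(1+\frac1q\sum_v\big(e^{\Lambda'\pi(i,v)}-1\big)\Big)\overset{(a)}\le\prod_i\Big(1+\frac{e^{\Lambda'\pi_i}-1}q\Big)\le e,$$
where (a) uses the superadditivity of $e^x-1$ on $[0,\infty)$.

It follows that $\mathbb E_k\exp z_{\omega^k}(\pi)\le e/(ne^\Lambda)\le e^{-\Lambda}$. Also $z_\omega\ge z_0\ge-\log(1+ne^\eta)\ge-2\eta$. So (D3) holds with $M=e^\Lambda$, and $M\ge e^{\gamma\eta}\ge e^4n\ge4\eta$.

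For (D4), fix any $\theta$. Consider $\pi=(1-\alpha)\pi'+\alpha\pi''$ with $0<\alpha<1$, $\pi'\in\Delta(\{a_0,a_1\})$ and $\pi''\in\Delta(\mathcal D)$. Its value under $\theta$ is
$$(1-\alpha)\,\nu^\pi(b^\circ)+\alpha\,\nu^\pi(b^\star).$$
We bound the two probabilities in turn.

Action $b^\circ$ has strictly the largest follower reward under $\pi'$, and the smallest under $\pi''$. Therefore $\nu^\pi(b^\circ)<\nu^{\pi'}(b^\circ)\le W(\theta)$.

Action $b^\star$ has the smallest follower reward under $\pi'$. With $x_b=\eta(r^{\pi''}(b)-r^{\pi''}(b^\star))$, this gives
$$\frac1{\nu^\pi(b^\star)}-1\ge\sum_{b\ne b^\star}e^{\alpha x_b}.$$
If $\nu^\pi(b^\star)>\frac12$, then $x_b<0$ for every $b\ne b^\star$. The sum is then at least $\sum_{b\ne b^\star}e^{x_b}$, so $\nu^\pi(b^\star)\le\nu^{\pi''}(b^\star)\le W(\theta)$. Otherwise $\nu^\pi(b^\star)\le\frac12\le W(\theta)$. Thus $\pi$ is never optimal.

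A strict mixture of $a_0$ and $a_1$ is optimal only if $\xi=0$ and $W(\theta)=\frac12$. Such a model is not selected when $\lambda_t=0$. When $\lambda_t>0$, selecting it would force $D^t(\theta)=0$, which contradicts Lemma 9 for the coordinate $\xi$.

Finally, an optimal policy in $\Delta(\mathcal D)$ has value at least $\frac12$, so it lies in $\mathcal P$. This proves (D4). □

## D PROOF OF THEOREM 2

If $\varepsilon>1$, then (3.2) follows from $\mathrm{Reg}(T)\le HT$. Assume $\varepsilon\le1$, and work on the events of Lemmas 3 and 4. Write $f^t=(U^t,\theta^t)$ and split the regret as
$$\mathrm{Reg}(T)=\underbrace{\sum_t\big(W_1^{f^*}(s_1)-W_1^{f^t}(s_1)\big)}_{I_1}+\underbrace{\sum_t\big(W_1^{f^t}(s_1)-J(\pi^t)\big)}_{I_2}.$$
Define
$$y_t=\max\Big\{1,\frac{D^t(\theta^t)}{\beta_1}\Big\},\qquad Q_t=\sum_h\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^{f^t})^2\big],$$
$$\Gamma_t=\sum_h\mathbb E^{\pi^t}\Big[\mathrm{TV}\big(\nu_h^{\pi^t,\theta^t}(\cdot|s_h),\nu_h^{\pi^t,\theta^*}(\cdot|s_h)\big)\Big]\le H.$$

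**The term $I_1$.** Compare $f^t$ with $f^*$ in (2.1). We have $D^t(\theta^*)\le\beta_1$ and $(D^t(\theta^t)/\beta_1)^p\ge y_t^p-1$. Together with Lemma 4, these give
$$I_1\le\sum_t\Big(H\varepsilon(2-y_t^p)+\lambda'H\beta_2-\frac{\lambda'}4Q_t\Big).\tag{D.1}$$

**The term $I_2$.** In the formula for $W_h^{f^t}(s_h)$, keep $\pi^t$ fixed and replace the predicted response by the true one. This changes the value by at most $H$ times their total variation distance. Moreover,
$$\mathbb E^{\pi^t}[U_h^t]=\mathbb E^{\pi^t}\big[\mathcal E_h^{f^t}+u_h+W_{h+1}^{f^t}(s_{h+1})\big].$$
Therefore
$$I_2\overset{(a)}\le\sum_{t,h}\mathbb E^{\pi^t}\big[\mathcal E_h^{f^t}\big]+H\sum_t\Gamma_t\overset{(b)}\le\frac{\lambda'}4\sum_tQ_t+\frac{4d_1}{\lambda'}+H\sum_t\Gamma_t,\tag{D.2}$$
where (a) telescopes over $h$ and (b) is Assumption 2 with $\mu=\lambda'/4$.

**The response error.** It remains to bound $\sum_t(\Gamma_t-\varepsilon y_t^p)$. Let
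$$\Phi_t=\frac I{4d}+\sum_{i<t}\Sigma^i,\qquad w_t=\big\|\Phi_t^{-1/2}\Sigma^t\Phi_t^{-1/2}\big\|_{\mathrm{op}},\qquad\chi=12(1+\eta)^2\beta_1 .$$
Lemma 3 and $\|\theta^t-\theta^*\|_2^2\le4d$ give $\|\theta^t-\theta^*\|_{\Phi_t}^2\le\chi y_t$. Hence $\|\theta^t-\theta^*\|^2_{\Sigma^t}\le\chi w_ty_t$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\Gamma_t\le\sqrt{H\chi w_ty_t}+K\chi w_ty_t .$$
We claim that
$$\Gamma_t-\varepsilon y_t^p\le H\chi\min\{1,w_t\}\big(\varepsilon^{-1}+K\varepsilon^{-1/p}\big).\tag{D.3}$$
If $w_t>1$ or $\varepsilon y_t^p\ge H$, this follows from $\Gamma_t\le H$. Otherwise $y_t\le H\varepsilon^{-1/p}$. Using $y_t^p\ge y_t$,
$$\Gamma_t-\varepsilon y_t^p\le\big(\sqrt{H\chi w_ty_t}-\varepsilon y_t\big)+K\chi w_ty_t\le\frac{H\chi w_t}{4\varepsilon}+HK\chi w_t\varepsilon^{-1/p},$$
which proves the claim.

Since $\det\Phi_{t+1}\ge(1+w_t)\det\Phi_t$, the potential argument of Abbasi-Yadkori et al. (2011) gives
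$$\sum_t\min\{1,w_t\}\le2\log\frac{\det\Phi_{T+1}}{\det\Phi_1}\le2d\log(1+16\eta^2HT).$$
Summing (D.3) now yields $\sum_t(\Gamma_t-\varepsilon y_t^p)\le\Upsilon(\varepsilon^{-1}+K\varepsilon^{-1/p})$. Adding (D.1) and (D.2) proves (3.2).

For the stated choice of $\varepsilon$, both $\Upsilon/\varepsilon$ and $\Upsilon K\varepsilon^{-1/p}$ are at most $\varepsilon T$. This gives the second bound. □

## E PROOF OF PROPOSITION 1

The learner first mixes a small amount of a decoy into the safe action. By (D4), the rule (2.1) never plays such a policy.

**Class (a).** The policy $(1-\frac1{2\eta})a_0+\frac1{2\eta}j$ has success log-odds $z(j)/(2\eta)\in[-1,1]$. By Hoeffding's inequality, $O(\eta^2n^2\log(d/\delta))$ rounds estimate $z(j)$ within $1/(4n)$, with failure probability at most $\delta/d$.

Do this for the at most $nq$ decoys that differ from $(1,\dots,1)$ in at most one position. Every decoy's score is a signed sum of $2n-1$ of these scores. Hence two parameters consistent with the estimates give scores within $1$ of each other on every decoy.

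**Class (b).** Under $(1-\frac1\eta)a_0+\frac1\eta(i,v)$, the log-odds of $b^\star$ equal a known constant plus $\Lambda'\omega_{i,v}/\eta$. The probability of $b^\star$ lies in $[\frac1{5n},\frac12]$. So $O(\eta^2n^2\log(d/\delta))$ rounds estimate $\Lambda'\omega_{i,v}$ within $1$, with failure probability at most $\delta/d$. Do this for all $nq$ decoys.

In both cases, this phase takes $\tilde O(\eta^4d)$ rounds. Let $\Theta'$ be the compact set of parameters consistent with the estimates. With probability at least $1-\delta$, it contains $\theta^*$. Then $\eta\|r^\theta-r^{\theta^*}\|_\infty\le2$ on $\Theta'$, so all response ratios are at most $e^4$.

Now run (2.1) afresh on $\Theta'$ with $p=1$. Theorem 2 with $K=e^4$ bounds the remaining regret by $\tilde O(\eta d\sqrt T)$. □
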